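# The Gaussian Bias of Label Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Label smoothing pulls the logits of each class toward a vertex of a simplex. When classes outnumber feature dimensions, these targets are out of reach. We determine what the objective selects instead, when the features are learned together with the classifier. With $K$ balanced classes, smoothing strength $\alpha$ and a last layer of width $d$, every network has loss at least
$$\log K-\frac d2\log\frac1{\alpha(2-\alpha)}.$$
The subtracted term is the capacity of a Gaussian channel, and it is sharp. For fixed $d$ and $K\to\infty$, the features of every asymptotically optimal network become Gaussian, its last layer becomes Fisher's linear discriminant for the smoothed labels, and its training accuracy tends to zero. We also find the optimal loss to leading order at every width, and prove a $1/d$ law for the excess loss of wide layers. The proofs rest on a new extremal inequality: every integrable random vector in $\mathbb R^d$ belongs to an exchangeable pair with exactly linear regression and no more mutual information than the corresponding Gaussian pair.

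## 1 Introduction

Label smoothing (Szegedy et al., 2016) changes the representation that a classifier learns (Müller et al., 2019). Beck, Bar-Sinai and Levi (2026) explain its effect on linear models through *logit clustering*: the loss gives each sample a finite target, and training gathers the logits around these targets. For binary Gaussian data, they show that the resulting weights point along Fisher's linear discriminant. They name end-to-end training as a primary open problem, and ask how this discriminant-like bias interacts with feature learning.

If the last layer has width $d\ge K-1$, an expressive network can place every logit vector on its target, and the features can collapse to a simplex. In language modeling, retrieval and face recognition, however, $K$ is much larger than $d$. The objective is then a nonconvex low-rank problem in which the features, weights and biases may all have different geometries. Our contributions concern this problem.

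- **A capacity for label smoothing.** No network improves on the best constant predictor by more than $\frac d2\log\frac1{\alpha(2-\alpha)}$ nats, whatever its architecture, data or weight norms (Theorem 3.4). Without smoothing, the loss can approach zero already at $d=1$.

- **Gaussian features and Fisher's discriminant.** A network can approach this capacity only by making its features Gaussian and its last layer a linear discriminant (Theorem 5.1). Gaussianity, a hypothesis in the linear theory, is here a conclusion. The same networks misclassify almost all of their training data.

- **The optimal loss at every width.** One formula gives the optimal loss for all $K,d,\alpha$, up to $O(\sqrt{\log K})$ (Theorem 4.1). For $\log K\ll d\ll K$, the loss due to imperfect clustering has order $\alpha\log K\log(K/d)/d$, with exact constant $1/2$ when $d=K^{o(1)}$ (Theorem 4.2).

- **An extremal inequality.** The lower bounds all follow from a sharp statement about arbitrary probability measures (Theorem 3.1). It also gives a sharp bound for information-constrained optimal transport between any two marginals.

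## 2 Related Work

**Label Smoothing and Neural Collapse.** Zhou et al. (2022) and Guo et al. (2025) identify the minimizers of the smoothed loss with unconstrained features, when the width is large enough to hold a simplex. For many classes, Lu and Steinerberger (2022), Jiang et al. (2024) and Alcala et al. (2026) study unsmoothed cross-entropy with features constrained to a sphere, and obtain uniform measures or spherical codes. Betser et al. (2026) derive Gaussian projections of contrastive features from spherical uniformity as $d\to\infty$. We impose no normalization, and the entire feature distribution becomes Gaussian at fixed $d$.

**The Softmax Bottleneck.** Yang et al. (2018) observed that the width limits the rank of the log-probabilities. This rules out an exact fit but does not quantify the loss. Liu, Liu and Gore (2025) attribute a $1/d$ scaling of the loss to interference between embeddings. Theorem 4.2 proves a law of this form for smoothed labels, with a lower bound valid for all embeddings.

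**Information-Constrained Transport.** Bai, Wu and Özgür (2023) study optimal transport under a mutual information budget. The closest result to Theorem 3.1 is due to Zou, Chen, Özgür and Wang (2026). They couple a distribution with itself and show that the Gaussian needs the most information to meet a positive semidefinite cross-covariance target, strictly so for a positive definite target. A cross-covariance constraint controls our loss only if the features are already affine functions of the class weights. Learned features need not be, so we prescribe the whole conditional mean, and show that the same information bound suffices. Their result allows anisotropic targets, which we do not treat.

**Stochastic Localization.** Our construction uses the process of Eldan (2013). The Markov kernel attached to a localization, and its analysis through variance decay, come from Chen and Eldan (2022). El Alaoui and Montanari (2022) give an information-theoretic account of the process. Exchangeable pairs with linear regression go back to Stein (1986). The new step is the sharp bound on the information between two samples from the same localized measure.

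## 3 The Capacity of Label Smoothing

### 3.1 Setup: Label Smoothing with Learned Features

Consider $N$ samples with labels $y_i\in\{1,\dots,K\}$ and class frequencies $\pi_k>0$. A *network* assigns a feature $h_i\in\mathbb R^d$ to each sample and outputs
$$z_{ik}=\langle h_i,w_k\rangle+b_k,\qquad p_i=\operatorname{softmax}(z_i).$$
The features may be computed in any way. For $\alpha\in(0,1)$, the loss is
$$\mathcal L_\alpha=-\frac1N\sum_{i,k}q_{ik}\log p_{ik},\qquad q_{ik}=(1-\alpha)\mathbf 1\{k=y_i\}+\alpha\pi_k .$$
For balanced classes, this is standard label smoothing. In that case we write $\mathcal L^*(K,d)$ for its infimum over all features, weights and biases. The loss is convex in each $h_i$, so this infimum does not depend on the number of samples per class.

Logarithms are natural, $H$ is Shannon entropy, and $I$ is mutual information. Throughout,
$$\rho=1-\alpha,\qquad c(r)=-\tfrac12\log(1-r^2),\qquad \beta_r=\frac r{1-r^2},\qquad \beta=\beta_\rho,$$
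and the *capacity* is
$$C=d\,c(\rho)=\frac d2\log\frac1{\alpha(2-\alpha)}.$$

**Geometric Intuition.** Apart from the biases, the loss sees a soft label $q_i$ only through its mean embedding $\sum_kq_{ik}w_k$. Label smoothing contracts this mean by the factor $\rho$. Any other soft labels with the same means and class frequencies give the same loss, so the loss is at least their entropy. We therefore look for the most random relabeling that produces this contraction.

### 3.2 Exchangeable Pairs with Gaussian Information

**Theorem 3.1 (Extremal inequality).** *Let $U$ be an integrable random vector in $\mathbb R^d$, and let $0\le r<1$. There is an exchangeable pair $(U,\tilde U)$ such that*

1. *$\mathbb E[\tilde U\mid U]=rU+(1-r)\mathbb EU$;*
2. *$\operatorname{Cov}(\varphi(U),\varphi(\tilde U))\le r\operatorname{Var}\varphi(U)$ for every square-integrable $\varphi(U)$;*
3. *$I(U;\tilde U)\le d\,c(r)$.*

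The bound cannot be improved. If $U$ is standard Gaussian, property 1 fixes the joint covariance, and the maximum entropy property of Gaussians gives $I(U;\tilde U)\ge d\,c(r)$.

*Proof.* Assume first that the law $\mu$ of $U$ has finite support. Fix $\delta>0$ and put $t=-\log(1-r)$. Let $B_s$ be a Brownian motion in $\mathbb R^d$, with filtration $\mathcal F_s$. Starting from $\mu_0=\mu$, solve
$$\mathrm d\mu_s(x)=\mu_s(x)\langle\xi_s(x),\mathrm dB_s\rangle,\qquad \xi_s(x)=(\Sigma_s+\delta I_d)^{-1/2}(x-m_s),$$
where $m_s$ and $\Sigma_s$ are the mean and covariance of $\mu_s$. The coefficients are smooth on the simplex and sum to zero, and $\xi_s$ is bounded. Hence there is a unique strong solution, and it remains a strictly positive probability vector.

For $s\le t$, define
$$\Pi_s(x,x')=\mathbb E[\mu_t(x)\mu_t(x')\mid\mathcal F_s],\qquad r_s=1-e^{s-t}.$$
Then $\Pi_s$ is a symmetric coupling of $\mu_s$ with itself, $\Pi_t=\mu_t\otimes\mu_t$, and $r_0=r$.

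*Step 1: Correlations.* Fix a function $\varphi$ and let $V_s=\operatorname{Var}_{\mu_s}\varphi$. By Itô's formula, the drift of $V_s$ is $-|\operatorname{Cov}_{\mu_s}(\varphi,\xi_s)|^2$. Since $\operatorname{Cov}_{\mu_s}(\xi_s)\preceq I_d$, this drift is at least $-V_s$. Thus $e^sV_s$ is a submartingale, and
$$\operatorname{Cov}_{\Pi_s}\big(\varphi(x),\varphi(x')\big)=V_s-\mathbb E[V_t\mid\mathcal F_s]\le r_sV_s.\tag{1}$$
Both sides are quadratic forms on a finite-dimensional space, so almost surely (1) holds for all $\varphi$ at once.

For $\varphi(x)=\langle v,x\rangle$, the drift is
$$-v^\top\Sigma_s^2(\Sigma_s+\delta I_d)^{-1}v\le -V_s+\delta|v|^2 .$$
Therefore $\mathbb EV_t\le e^{-t}V_0+\delta|v|^2$, which gives
$$\operatorname{Cov}_{\Pi_0}\big(\langle v,x\rangle,\langle v,x'\rangle\big)\ge rV_0-\delta|v|^2.\tag{2}$$

*Step 2: Information.* Each $\Pi_s(x,x')$ is a positive bounded martingale. By martingale representation,
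$$\mathrm d\Pi_s(x,x')=\Pi_s(x,x')\langle u_s(x,x'),\mathrm dB_s\rangle$$
for some adapted $u_s$, symmetric in $x,x'$. Let $D_s=\mathbb E_{\mu_s}|\xi_s|^2\le d$. Itô's formula for $p\log p$ gives
$$H(\mu)-\mathbb EH(\mu_t)=\frac12\,\mathbb E\!\int_0^tD_s\,\mathrm ds,\qquad H(\Pi_0)-2\,\mathbb EH(\mu_t)=\frac12\,\mathbb E\!\int_0^t\mathbb E_{\Pi_s}|u_s|^2\,\mathrm ds .$$
Localizing stopping times can be removed here because entropy on a finite set is bounded. Hence
$$I(\Pi_0)=2H(\mu)-H(\Pi_0)=\mathbb E\int_0^t\Big(D_s-\tfrac12\mathbb E_{\Pi_s}|u_s|^2\Big)\mathrm ds.\tag{3}$$

We do not know $u_s$ explicitly, but the marginals constrain it. Since $\sum_{x'}\Pi_s(x,x')=\mu_s(x)$, for almost every $s$ we have
$$\sum_{x'}\Pi_s(x,x')u_s(x,x')=\mu_s(x)\xi_s(x).$$
Put $\zeta=\xi_s(x)+\xi_s(x')$. The last identity gives $\mathbb E_{\Pi_s}\langle u_s,\zeta\rangle=2D_s$. Applying (1) to the coordinates of $\xi_s$ gives $\mathbb E_{\Pi_s}|\zeta|^2\le2(1+r_s)D_s$. Completing the square,
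$$\mathbb E_{\Pi_s}|u_s|^2\ \ge\ \frac{2\,\mathbb E_{\Pi_s}\langle u_s,\zeta\rangle}{1+r_s}-\frac{\mathbb E_{\Pi_s}|\zeta|^2}{(1+r_s)^2}\ \ge\ \frac{2D_s}{1+r_s}.$$
Substituting into (3),
$$I(\Pi_0)\le d\int_0^t\frac{r_s}{1+r_s}\,\mathrm ds=d\int_0^r\frac{x}{1-x^2}\,\mathrm dx=d\,c(r).$$

*Step 3: Linear regression.* Let $\delta\to0$ along a subsequence on which $\Pi_0$ converges. The limit satisfies properties 2 and 3. By (2), linear functions attain equality in property 2. On centered functions, the operator $\varphi\mapsto\mathbb E[\varphi(\tilde U)\mid U]$ is self-adjoint and bounded above by $r$. A function attaining this bound is an eigenfunction with eigenvalue $r$. This proves property 1.

*Step 4: General laws.* Choose finitely valued $U_n\to U$ in $L^1$, and take a weak subsequential limit of the corresponding pairs. The limit is exchangeable. Property 1, tested against bounded continuous functions, passes to the limit by uniform integrability. Property 2 passes to the limit for bounded continuous $\varphi$, and extends by density. Property 3 follows from weak lower semicontinuity of relative entropy. ∎

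**Corollary 3.2 (Transport between arbitrary marginals).** *Let $X,Y$ be jointly distributed square-integrable vectors in $\mathbb R^d$, and let $R\ge0$. Some coupling of their laws has mutual information at most $R$ and cross-covariance $\sqrt{1-e^{-2R/d}}\,\operatorname{Cov}(X,Y)$.*

*Proof.* Choose $r$ with $d\,c(r)=R$. Draw $\tilde Y$ from $Y$ by Theorem 3.1, conditionally independently of $X$. Property 1 gives the cross-covariance, and data processing gives $I(X;\tilde Y)\le I(Y;\tilde Y)\le R$. ∎

The factor is optimal when $X=Y$ is standard Gaussian.

### 3.3 Consequence: A Bound for Every Network

We will need limits of networks, so we work with a slightly more general object. A *configuration* is a probability space with random variables $h,w\in\mathbb R^d$ and $a,b\in\mathbb R$, such that $h,w,a,b$ and $\langle h,w\rangle$ are integrable and
$$Z(\omega,\omega')=\langle h,w'\rangle+b'-a\qquad\text{satisfies}\qquad\mathbb E'e^{Z}\le1\ \text{ a.s.}$$
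Primes refer to an independent sample $\omega'$, and $\mathbb E'$ averages over $\omega'$ only. Unless its arguments are shown, $Z$ means $Z(\omega,\omega')$. The *gain* of the configuration is
$$\Gamma_r=r\,\mathbb EZ(\omega,\omega)+(1-r)\,\mathbb EZ(\omega,\omega').$$

A network defines a configuration. Take $\omega=i$ uniformly at random, and set
$$h=h_i,\qquad w=w_{y_i},\qquad b=b_{y_i}-\log\pi_{y_i},\qquad a=\log\sum_ke^{z_{ik}}.$$
Then $e^{Z(i,j)}=p_{iy_j}/\pi_{y_j}$, so $\mathbb E'e^Z=1$ and
$$\Gamma_r=H(\pi)-\mathcal L_{1-r}.\tag{4}$$

**Lemma 3.3.** *Consider a configuration and $0\le r<1$.*

*(a) Let $\kappa(\omega,\omega')$ be the density, relative to the product measure, of a coupling of the probability space with itself. If $\mathbb E'[\kappa w']=rw+(1-r)\mathbb Ew$, then $\Gamma_r\le\mathbb E[\kappa\log\kappa]$.*

*(b) If $w$ lies in an affine subspace of dimension $m$, then $\Gamma_r\le m\,c(r)$.*

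*(c) If $\Gamma_\rho=C$, then $w$ lies in no affine hyperplane, and $Z(\omega,\omega')=Z(\omega',\omega)$ almost surely.*

*Proof.* For (a), we have
$$\mathbb E'[\kappa Z]=\langle h,rw+(1-r)\mathbb Ew\rangle+\mathbb E'[\kappa b']-a .$$
This is integrable and has mean $\Gamma_r$. Since $\mathbb E'e^Z\le1$, Gibbs' inequality gives $\mathbb E'[\kappa Z]\le\mathbb E'[\kappa\log\kappa]$, with equality only if $e^Z=\kappa$.

For (b), apply Theorem 3.1 to $w$ inside the subspace. The pair has finite information, so it has a symmetric density $\kappa(w,w')$. Use this density in (a).

For (c), part (b) excludes a hyperplane. Equality must also hold in Gibbs' inequality, so $e^Z=\kappa(w,w')$ is symmetric. ∎

**Theorem 3.4 (Capacity).** *Every network of width $d$, on every dataset, satisfies*
$$\mathcal L_\alpha\ \ge\ H(\pi)-\frac d2\log\frac1{\alpha(2-\alpha)}.$$
*If the loss is stationary under a common rescaling of the logits, the mean predictive entropy $N^{-1}\sum_iH(p_i)$ equals $\mathcal L_\alpha$ and obeys the same bound.*

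*Proof.* Combine (4) with Lemma 3.3(b). Stationarity under rescaling means $\sum_i\langle p_i-q_i,z_i\rangle=0$. This sum equals $N\mathcal L_\alpha-\sum_iH(p_i)$. ∎

There is no such bound at $\alpha=0$. With $d=1$, the choice $h_i=y_i$, $w_k=2sk$, $b_k=-sk^2$ classifies every sample correctly, and its cross-entropy vanishes as $s\to\infty$.

## 4 The Optimal Loss at Every Width

In this section the classes are balanced. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. The Mehler kernel
$$M_r(u,v)=\exp\Big(d\,c(r)+\beta_r\langle u,v\rangle-\tfrac{r\beta_r}2\big(|u|^2+|v|^2\big)\Big)$$
is the density of $\mathcal N(ru,(1-r^2)I_d)$ relative to $\gamma$, evaluated at $v$.

**Theorem 4.1 (Optimal loss).** *Define*
$$\Phi(K,d)=\max_{0\le r\le\rho}\ \frac{\alpha}{1-r}\big(\log K-d\,c(r)\big).$$
*For all $K\ge2$, $d\ge1$ and $\alpha\in(0,1)$,*
$$\Phi(K,d)\ \le\ \mathcal L^*(K,d)\ \le\ \Phi(K,d)+\log2+\tfrac12\sqrt{\log K}.$$
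*For fixed $d$ and $\alpha$, moreover, $\mathcal L^*(K,d)=\log K-C+o(1)$ as $K\to\infty$.*

*Proof.* The loss is affine in the smoothing strength. With $\lambda=\alpha/(1-r)\le1$,
$$\mathcal L_\alpha=(1-\lambda)\mathcal L_0+\lambda\mathcal L_{1-r}\ge\lambda\big(\log K-d\,c(r)\big),$$
by Lemma 3.3(b) and $\mathcal L_0\ge0$. This is the lower bound.

For the upper bound, draw $g_1,\dots,g_K$ independently from $\gamma$. Give class $y$ the feature $\beta_rg_y$, and set $w_k=g_k$ and $b_k=-r\beta_r|g_k|^2/2$. Up to a shift independent of $k$, the logits of class $y$ are $z_k=\log M_r(g_y,g_k)$. Its loss is
$$\log\sum_ke^{z_k-z_y}+\frac\alpha K\sum_k(z_y-z_k).\tag{5}$$
For $k\ne y$, we have $\mathbb E[e^{z_k}\mid g_y]=1$ and $\mathbb E(z_y-z_k)=d\beta_r$. Jensen's inequality gives
$$\mathcal L^*\le\mathbb E\log\big(1+Ke^{-z_y}\big)+\alpha d\beta_r,\qquad z_y=d\,c(r)+\frac r{1+r}|g_y|^2.\tag{6}$$

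Let $\eta(r)=c(r)+r/(1+r)$, so that $\mathbb Ez_y=d\,\eta(r)$. Choose the largest $r\le\rho$ with $d\,\eta(r)\le\log K$. Then
$$\operatorname{Var}z_y=\frac{2dr^2}{(1+r)^2}\le\frac{dr}{1+r}\le\log K.$$
Using $\log(1+e^x)\le\log2+x_+$ and $\mathbb E(\mathbb Ez_y-z_y)_+\le\frac12\sqrt{\operatorname{Var}z_y}$, we obtain
$$\mathcal L^*\le\big[\log K-d\,\eta(r)+\alpha d\beta_r\big]+\log2+\tfrac12\sqrt{\log K}.$$
Either $r=\rho$ or $d\,\eta(r)=\log K$. In both cases the bracket equals $\frac\alpha{1-r}(\log K-d\,c(r))$, which is at most $\Phi$.

Finally, at $r=\rho$ the right side of (6) equals $\log K-C+\mathbb E\log(1+e^{z_y}/K)$. For fixed $d$, the last term vanishes by dominated convergence. ∎

The derivative of the expression defining $\Phi$ has the sign of $\log K-d\,\eta(r)$. Thus $\Phi=\log K-C$ exactly when $d\le\log K/\eta(\rho)$. Up to this width, each added dimension lowers $\Phi$ by the same amount. Beyond it, the returns diminish.

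For $d\gg\log K$, the leading term $\alpha\log K$ is just the entropy of the targets, and a finer quantity is of interest. Let $q$ be any one smoothed label, and set
$$\Delta(K,d)=\mathcal L^*(K,d)-H(q).$$
This is the infimum of the mean Kullback–Leibler divergence between targets and predictions. It measures how far logit clustering must fail.

**Theorem 4.2 (Width law).** *Fix $\alpha$, and let $K\to\infty$ with $d/\log K\to\infty$ and $d/K\to0$. For an absolute constant $A$,*
$$\Big(\frac12-o(1)\Big)\frac{\alpha\log K\,\log(K/d)}{d}\ \le\ \Delta(K,d)\ \le\ \frac{\alpha\log K}{d}\min\Big\{\Big(\frac12+o(1)\Big)\log K,\ A\log\frac Kd\Big\}.$$
*In particular, if also $d=K^{o(1)}$, then $\Delta(K,d)\sim\alpha\log^2K/(2d)$.*

The proof is in Appendix B. Its lower bound applies Theorem 3.1 at the small correlation $r=\log(K/d)/d$.

## 5 Gaussian Features and Fisher's Linear Discriminant

We now identify the networks that approach capacity. The following operations leave $Z$, and hence all predictions, unchanged:

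- $(h,w)\mapsto(Sh,S^{-\top}w)$, for an invertible matrix $S$;
- $(h,b)\mapsto(h+u,\ b-\langle u,w\rangle)$, for a vector $u$;
- $(w,a)\mapsto(w+u,\ a+\langle h,u\rangle)$, for a vector $u$;
- adding the same constant to $a$ and $b$.

We call their compositions *reparametrizations*.

**Theorem 5.1 (Gaussian bias).** *Fix $d$ and $\alpha$. Consider any sequence of datasets and networks with $H(\pi)-\mathcal L_\alpha\to C$. After reparametrization, for a uniformly random sample $i$,*
$$\big(h_i,\ w_{y_i},\ b_{y_i}-\log\pi_{y_i}\big)\ \Longrightarrow\ \Big(\beta G,\ G,\ -\tfrac{\rho\beta}2|G|^2\Big),\qquad G\sim\mathcal N(0,I_d).$$
*If the classes are balanced, the training accuracy tends to zero.*

By Theorem 4.1, the hypothesis holds for every balanced sequence with $K\to\infty$ and $\mathcal L_\alpha\le\mathcal L^*(K,d)+o(1)$. No bound on norms or moments is assumed.

**Geometric Intuition.** In the limit, the whitened feature $x=h/\beta$ of a sample from class $y$ sits at $w_y$, and these points form a Gaussian cloud. Suppose we fit Fisher's discriminant to this cloud, using the smoothed labels as class memberships. The class means are $\rho w_k$, and the pooled covariance is $(1-\rho^2)I_d$. The discriminant scores are therefore
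$$-\frac{|x-\rho w_k|^2}{2(1-\rho^2)}=\langle h,w_k\rangle-\frac{\rho\beta}2|w_k|^2-\frac{|x|^2}{2(1-\rho^2)}.$$
Up to the last term, which does not depend on $k$, these are the limiting logits, including their biases and their scale. The fitted means are contracted, so class $y$ is mistaken for a class whose weight lies near $w_y/\rho$.

The proof has two parts, rigidity and compactness.

**Proposition 5.2 (Rigidity).** *A configuration with $\Gamma_\rho=C$ can be reparametrized so that $w\sim\gamma$, $h=\beta w$, $b=-\rho\beta|w|^2/2$ and $Z=\log M_\rho(w,w')$.*

*Proof. Step 1: Features are linear in the weights.* Center $h$ and $w$. By Lemma 3.3(c),
$$\langle h,w'\rangle+b'-a=\langle h',w\rangle+b-a'.$$
Averaging over $\omega'$ shows that $a+b$ is constant, so we may take $b=-a$. It follows that $\langle h,w'\rangle=\langle h',w\rangle$.

Choose $d$ values of $\omega'$ for which this holds for almost every $\omega$, and whose vectors $w'$ form a basis. Then $h=Jw$ for some matrix $J$, and the same identity shows that $J$ is symmetric. By Sylvester's law of inertia, a linear reparametrization gives $w=(w_+,w_-,w_0)$ and
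$$Z=\beta\langle w_+,w_+'\rangle-\beta\langle w_-,w_-'\rangle-a-a'.$$

*Step 2: The form is positive definite.* Let $m$ be the dimension of $w_+$. Condition on $\Omega_R=\{|w|+|a|\le R\}$. Write $\mathbb E_R$ for expectation under the conditioned law, and $\Gamma^R$ for the expression $\Gamma_\rho$ computed under it. By dominated convergence, $\Gamma^R\to C$.

Apply Theorem 3.1 to $w_+$ under the conditioned law, with $r=\rho$, and let $\kappa(w_+,w_+')$ be the resulting density. Property 1 gives
$$\mathbb E_R[\kappa\langle w_+,w_+'\rangle]=\rho\,\mathbb E_R|w_+|^2+\alpha|\mathbb E_Rw_+|^2.$$
Property 2, applied to the coordinates of $\mathbb E_R[w_-\mid w_+]$, gives
$$\mathbb E_R[\kappa\langle w_-,w_-'\rangle]\le\rho\,\mathbb E_R|w_-|^2+\alpha|\mathbb E_Rw_-|^2.$$
Hence, by the Gibbs variational principle,
$$\Gamma^R\le\mathbb E_R[\kappa Z]\le\mathbb E_R[\kappa\log\kappa]+\log\mathbb E_Re^Z\le m\,c(\rho)-\log\mathbb P(\Omega_R).$$
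Letting $R\to\infty$ gives $m=d$. Thus $h=\beta w$, and $\mathbb E|w|^2<\infty$ because $\langle h,w\rangle$ is integrable.

*Step 3: The weights are Gaussian.* Features and weights are now tied, and the remaining claim parallels the strictness statement of Zou et al. (2026). We give a direct argument. Write
$$e^Z=M_\rho(w,w')\,\phi\,\phi',\qquad \log\phi=\tfrac{\rho\beta}2|w|^2-a-\tfrac C2 .$$
Since $\Gamma_\rho=\rho\beta\,\mathbb E|w|^2-2\,\mathbb Ea=C$, we have $\mathbb E\log\phi=0$.

Let $\psi(g)=\mathbb E[\phi\,M_{\sqrt\rho}(w,g)]$. The Mehler kernels satisfy
$$M_\rho(u,v)=\int M_{\sqrt\rho}(u,g)M_{\sqrt\rho}(v,g)\,\gamma(\mathrm dg).$$
Therefore
$$1\ge\mathbb Ee^Z=\int\psi^2\,\mathrm d\gamma\ge\Big(\int\psi\,\mathrm d\gamma\Big)^2=(\mathbb E\phi)^2\ge e^{2\mathbb E\log\phi}=1.$$
Equality throughout forces $\phi=1$ and $\psi=1$. But $\psi$ is then the density, relative to $\gamma$, of $\sqrt\rho\,w+\sqrt{1-\rho}\,G$ with $G\sim\gamma$ independent. Comparing characteristic functions gives $w\sim\gamma$. The equation $\phi=1$ determines $a$ and $b$, and a constant shift puts $b$ in the stated form. ∎

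**Proposition 5.3 (Compactness).** *If a sequence of networks has $\Gamma_\rho\to C$, then along a subsequence, and after reparametrization, $(h,w,a,b)$ converges in law to a configuration with $\Gamma_\rho=C$.*

The proof is in Appendix A.

*Proof of Theorem 5.1.* For the $n$-th network, let $\delta_n$ be the infimum, over reparametrizations, of the Prokhorov distance between the law of $(h,w,a,b)$ and the Gaussian law in Proposition 5.2. A fixed reparametrization acts continuously. By Propositions 5.3 and 5.2, every subsequence therefore has a further subsequence on which $\delta_n\to0$. This proves the convergence.

Now suppose the classes are balanced. A correctly classified sample $\omega$ satisfies $Z(\omega,\omega)\ge Z(\omega,\omega_j)$ for any independent samples $\omega_1,\dots,\omega_m$. This is a closed condition. By the portmanteau theorem, the upper limit of the accuracy is at most
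$$\mathbb P\big(|G-\rho G|\le|G-\rho G_j|\ \text{ for all }j\le m\big),$$
where $G,G_1,\dots,G_m$ are independent with law $\gamma$. This probability tends to zero as $m\to\infty$, because $|G-\rho G|>0$ almost surely and $\gamma$ has full support. ∎

## 6 Conclusion

With label smoothing, each feature dimension is worth at most $\frac12\log\frac1{\alpha(2-\alpha)}$ nats, however expressive the network. Approaching this limit forces Gaussian features and a Fisher discriminant in the last layer. In this regime, the bias found by Beck et al. (2026) extends to learned features, and the objective itself produces the Gaussian geometry. The same inequality determines the cost of a low-rank output layer at much larger widths.

**Limitations and Future Work.** The lower bounds hold for every network. The upper bounds treat features as free variables, and we do not prove that gradient descent reaches the optimum. Theorem 5.1 concerns fixed width and has no convergence rate. In particular, it does not predict low accuracy when $d\gg\log K$, where Theorem 4.2 is the relevant statement. The constant in Theorem 4.2 remains open when $d$ is a power of $K$. Finally, our argument uses the soft-label form of the loss, so other convex logit penalties may select other feature distributions.

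# Appendices

## A Complementary details for Section 5

We prove Proposition 5.3. Constants in $O(1)$ depend only on $d$ and $\alpha$, and we discard finitely many terms of the sequence when needed.

*Step 1: First moments.* Center $h$, $w$ and $b$, and put $T=\mathbb E\langle h,w\rangle$. Then $\Gamma_r=rT-\mathbb Ea$, and Jensen's inequality gives $a\ge0$. Fix $r\in(\rho,1)$. By Lemma 3.3(b),
$$(r-\rho)T=\Gamma_r-\Gamma_\rho\le O(1).$$
Together with $0\le\mathbb Ea=\rho T-\Gamma_\rho$, this shows that $|T|$ and $\mathbb Ea$ are $O(1)$.

For independent samples, $\mathbb EZ_+\le\mathbb Ee^Z\le1$ and $\mathbb EZ=-\mathbb Ea$. Hence $\mathbb E|Z|=O(1)$. The average of $Z$ over $\omega$ is $b'-\mathbb Ea$, so $\mathbb E|b|=O(1)$. Consequently $\mathbb E|\langle h,w'\rangle|=O(1)$.

Since $\Gamma_\rho>(d-1)c(\rho)$, the values of $w$ span $\mathbb R^d$. Thus $u\mapsto\mathbb E|\langle u,w\rangle|$ is a norm. By John's theorem, a linear reparametrization achieves
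$$|u|\le\mathbb E|\langle u,w\rangle|\le\sqrt d\,|u|\qquad\text{for all }u.$$
Then $\mathbb E|w|\le d^{3/2}$ and $\mathbb E|h|\le\mathbb E|\langle h,w'\rangle|=O(1)$.

*Step 2: The diagonal term.* The constraint $\mathbb E'e^Z\le1$ involves only the separate laws of $(h,a)$ and $(w,b)$. Any coupling of these two finitely supported laws is therefore a configuration. By Lemma 3.3(b), its mean inner product is at most $(C+\mathbb Ea)/\rho=O(1)$.

Choose the following coupling. Keep half of the mass of $\{\langle h,w\rangle>0\}$ on the diagonal, and couple all remaining mass independently. The remaining mass is at least $1/2$, so the independent part has density at most $2$ relative to the product measure. It follows that
$$\tfrac12\mathbb E\langle h,w\rangle_+-2\,\mathbb E|\langle h,w'\rangle|\le O(1).$$
Since $|T|=O(1)$, we conclude that $\mathbb E|\langle h,w\rangle|=O(1)$.

The laws of $(h,w,a,b)$ are tight by Step 1. Pass to a weakly convergent subsequence. By Skorokhod representation and Fatou's lemma, the limit satisfies all the integrability conditions and $\mathbb E'e^Z\le1$. It is a configuration.

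*Step 3: Rare samples carry little gain.* Let $\sigma$ be $\rho$ times the diagonal coupling plus $\alpha$ times the product coupling, so that $\Gamma_\rho=\int Z\,\mathrm d\sigma$. In any of the networks, let $E$ be an event with $\mathbb P(E^c)=p\in(0,1/2]$.

Each of the blocks $E\times E^c$ and $E^c\times E$ has $\sigma$-mass at most $p$. Conditioned on either block, $\sigma$ is a product measure. By Jensen's inequality, the conditional mean of $Z$ is at most $\log(1/p)$.

The block $E^c\times E^c$ also has mass at most $p$. Conditioned on it, $\sigma$ mixes the diagonal and product couplings of $\mathbb P(\cdot\mid E^c)$, with diagonal weight $r=\rho/(\rho+\alpha p)$. Replacing $a$ by $a+\log(1/p)$ makes the conditioned space a configuration. By Lemma 3.3(b), the conditional mean of $Z$ is at most $\log(1/p)+d\,c(r)$. Since $1-r^2\ge\alpha p$,
$$\Gamma_\rho\le\int_{E\times E}Z\,\mathrm d\sigma+3p\log\frac1p+\frac{dp}2\log\frac1{\alpha p}.\tag{7}$$
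This also holds for $p=0$, with the error terms read as zero.

Take $E=\{|(h,w,a,b)|\le R\}$, with $R$ large and chosen so that the limit law gives the boundary no mass. On $E\times E$, the function $Z$ is bounded and continuous, so we may pass to the limit in (7). Letting $R\to\infty$ and using dominated convergence, the limit configuration has $\Gamma_\rho\ge C$. Lemma 3.3(b) gives equality. ∎

## B Complementary details for Section 4

We prove Theorem 4.2. Write $\ell=\log(K/d)$, so that $\ell\to\infty$ and $\ell/d\to0$.

**Lower bound.** Fix any network, and put $r=\ell/d$ and $\lambda=\alpha/(1-r)$. Apply Theorem 3.1 to the weight vector of a uniform class, and let $\kappa$ be the resulting density. Then $Q(y,k)=\kappa(w_y,w_k)/K^2$ couples two uniform labels, has regression coefficient $r$, and satisfies $I(Q)\le d\,c(r)$.

Let $P$ be $(1-\lambda)$ times the diagonal coupling plus $\lambda Q$. Its regression coefficient is $1-\lambda+\lambda r=\rho$. Lemma 3.3(a) and (4) give
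$$\mathcal L_\alpha\ge\log K-I(P).$$

Let $\operatorname{kl}(x)$ be the relative entropy of $\mathrm{Bernoulli}(x)$ with respect to $\mathrm{Bernoulli}(1/K)$. For a coupling $\nu$ of uniform labels with diagonal mass $x$, let $\bar\nu$ spread mass $x$ uniformly on the diagonal and mass $1-x$ uniformly off it. Then
$$I(\nu)=\operatorname{kl}(x)+\mathrm{KL}(\nu\|\bar\nu).$$
The last term is convex in $\nu$ and vanishes at the diagonal coupling. If $Q$ has diagonal mass $\theta$, then $P$ has diagonal mass $\rho-\lambda(r-\theta)$, and so
$$I(P)\le\operatorname{kl}\big(\rho-\lambda(r-\theta)\big)+\lambda\big(d\,c(r)-\operatorname{kl}(\theta)\big).$$

The variational formula for relative entropy gives $\operatorname{kl}(\theta)\ge\ell\theta-e^\ell/K=\ell\theta-1/d$. Therefore
$$0\le d\,c(r)-\operatorname{kl}(\theta)\le\ell(\theta_0-\theta),\qquad \theta_0:=\frac{d\,c(r)+1/d}{\ell}=\Big(\frac12+o(1)\Big)r .$$
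In particular $\theta\le\theta_0<r$ for large $K$.

Let $\Lambda$ be the minimum of $\operatorname{kl}'$ on $[\rho-\lambda r,\rho]$. Then $\Lambda=\log K+O(1)$, and $\Lambda\ge\ell$ for large $K$ because $d\to\infty$. Also $\log K-H(q)=\operatorname{kl}(\rho+\alpha/K)\ge\operatorname{kl}(\rho)$. Combining these estimates,
$$\mathcal L_\alpha-H(q)\ \ge\ \lambda\big[\Lambda(r-\theta)-\ell(\theta_0-\theta)\big]\ \ge\ \lambda\Lambda(r-\theta_0)=\Big(\frac12+o(1)\Big)\frac{\alpha\,\ell\log K}d .$$
The final bound does not depend on the network.

**First upper bound.** Put $\alpha'=\alpha(1-1/K)$ and
$$\tau=\log\frac{(K-1)(1-\alpha')}{\alpha'}=\log K+O(1).$$
The logits equal to $\tau$ on the correct class and $0$ elsewhere reproduce the smoothed label exactly. By (5),
$$H(q)=\log\big(1+(K-1)e^{-\tau}\big)+\alpha'\tau.$$

Draw the $w_k$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Use zero biases, and give class $y$ the feature $sw_y$. For $k\ne y$, we have $\mathbb Ez_k=0$ and $\mathbb Ee^{z_k}\le e^{s^2/(2d)}$. By (5) and Jensen's inequality,
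$$\mathcal L^*\le\log\big(1+(K-1)e^{s^2/(2d)-s}\big)+\alpha's.$$
Let $s$ be the smaller root of $s-s^2/(2d)=\tau$. Since $d\gg\log K$, this root exists and $s\sim\log K$. Then $\Delta\le\alpha's^2/(2d)$, as required.

**Second upper bound.** Put $n=\lceil40\ell\rceil$, which is at most $d$ for large $K$. Split the classes into $\lfloor d/n\rfloor$ groups, each of size at most $m=3Kn/d$. For large $K$, we have $\log m\le2\ell$, so $m^2e^{-(n-1)/8}<1$. Hoeffding's inequality for random sign vectors and a union bound then give, within each group, unit vectors $v_k\in\mathbb R^{n-1}$ with pairwise inner products in $[-\frac12,\frac12]$.

Give each group its own $n$ coordinates. In those coordinates, use the weights $(v_k,1)$ and the features $\tau(2v_y,-1)$, with zero biases. The correct logit is $\tau$, the other logits in its group lie in $[-2\tau,0]$, and all remaining logits are zero.

Compared with the exact target, the first term of (5) does not increase, and the second increases by at most $2\alpha\tau m/K$. Hence
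$$\Delta\le\frac{6\alpha\tau n}d\le\frac{A\,\alpha\,\ell\log K}d$$
for large $K$, with $A=250$. ∎
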